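# Length-Bounded Paths Interdiction with Many Pairs and Several Metrics: A Bicriteria $n^{1/3+\delta}$-Approximation in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Length-bounded Paths Interdiction in Continuous Domain (cLPI), each node of a directed network has a weight that is an arbitrary non-decreasing function of the impact placed on it. One seeks the least total impact that raises the distance of every target pair to a threshold. The published bicriteria ratio is logarithmic in the number of short paths, so it can exceed the number $n$ of nodes.

For all fixed $\varepsilon,\delta>0$, we give a deterministic quasi-polynomial-time algorithm that reaches a $1-\varepsilon$ fraction of the threshold and has ratio $O(n^{\delta}\min\{k,n^{1/3}\})$, where $k$ is the number of pairs. The guarantee also holds when a route must satisfy any fixed number of additive quality-of-service constraints at once. Up to the factor $n^\delta$, this is the best published ratio for directed multicut, the special case in which only connectivity matters.

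## I. Introduction

A network can fail its users while staying connected: it is enough that every route becomes too slow or too lossy. Nguyen and Thai [1] measure resilience against such failures by the cLPI problem. An impact $x_v\ge0$ gives node $v$ the weight $f_v(x_v)$. The task is to minimize $\sum_v x_v$ so that every path joining a target pair has weight at least $T$. Only monotonicity is assumed of $f_v$.

The best algorithms in [1] reach distance $(1-\varepsilon)T$ with ratio $O(\ln(|\mathcal F|/\varepsilon))$, where $\mathcal F$ is the set of initially short paths. In the worst case $\ln|\mathcal F|=\Theta(n\log n)$. In contrast, disconnecting the pairs can be approximated within $n^{1/3+o(1)}$ [8]. This leaves open how much nonlinear weights and length bounds add to the difficulty of disconnection. The conclusion of [1] raises a second question, that of nodes with several functions serving several objectives.

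We show that, with a fixed slack $\varepsilon$ and quasi-polynomial time, the exponent $1/3$ survives both generalizations.

**Contributions.** Fix the number $d$ of metrics and $\varepsilon,\delta>0$.

- Our main result is a bicriteria ratio of $O(n^{1/3+\delta})$, in quasi-polynomial time, for any directed network, any set of pairs and any monotone functions. To our knowledge, no worst-case ratio sublinear in $n$ has been published for cLPI, even with one metric.
- For $k$ pairs and $d$ metrics, the same framework gives a bicriteria ratio of $O(kn^\delta)$ in the same time.
- Both bounds use a lemma that turns a violation of $d$ simultaneous constraints into a violation of one linear constraint on a short piece of the path.

**Organization.** Section II covers applications and earlier work. Section III states the main theorem and sets up a relaxation. Sections IV and V develop two rounding oracles. Section VI combines them, and Section VII concludes.

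## II. Application and Related Work

### A. Several metrics in network performance assessment

A service typically bounds delay, jitter and loss together [10], and one impact on a router changes all three. Loss becomes additive after taking logarithms. A pair remains functional as long as a single path meets every bound. Attacking the metrics one at a time can overestimate resilience, since the cheapest attack may spoil some paths through delay and others through loss.

### B. Existing algorithms

Kuhnle et al. [3] studied the deletion version with many pairs. For integer impacts, [2] gives the ratio $O(\ln T+h\ln n)$, where $h$ bounds the number of hops. For one pair and unit lengths, Baier et al. [4] obtain $O(\sqrt n)$ for node deletion and $O(n^{2/3})$ for edge deletion. Lee [5] excludes constant bicriteria ratios under the Unique Games Conjecture. The guarantee of [1] remains better than ours when $\mathcal F$ is small, and it depends only logarithmically on $1/\varepsilon$.

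Directed multicut has a trivial ratio of $k$. In terms of $n$, the ratio went from $O(\sqrt n)$ [6] to $\tilde O(n^{11/23})$ [7], and then to $n^{1/3+o(1)}$ in the work of Bodwin and Samborska [8]. These algorithms run in polynomial time. They rely on one level cut separating a pair, which fails once a cut only lengthens paths. Chuzhoy and Khanna [9] prove a polynomial flow-cut gap and almost-polynomial hardness.

Our proof borrows several ideas.

- Section V follows the dichotomy in [8] between paths that overlap little and paths that overlap heavily, with a different algorithm and analysis.
- Paths serve as hubs in shortcut and hopset constructions [16], [17] and in planar directed cuts [18].
- Section IV uses Sherali–Adams relaxations [11], conditioning to reduce correlation [12], [13], and region growing [14].
- Lemma 1 adapts Blackwell's approachability argument [15].

## III. Preliminaries

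### A. Problem formulation

**Definition 1 ($d$-cLPI).** The input is a directed graph on $n$ nodes, a set $S$ of $k$ pairs, thresholds $T_1,\dots,T_d>0$, and coordinatewise non-decreasing functions $f_v:\mathbb R_{\ge0}\to\mathbb R_{\ge0}^d$ given by evaluation oracles. A vector $\mathbf x\ge0$ is *$\varepsilon$-feasible* if every path $P$ joining a pair has a coordinate $i$ with
$$\sum_{v\in P}f_{v,i}(x_v)\ge(1-\varepsilon)T_i .$$
It is *feasible* if it is $0$-feasible. The objective is to minimize $\|\mathbf x\|=\sum_v x_v$ over feasible vectors.

The case $d=1$ is cLPI.

**Theorem 1.** *Fix $d\ge1$ and $\varepsilon,\delta\in(0,1)$. Given an instance of $d$-cLPI and a budget $B>0$, a deterministic algorithm running in time $\exp((\log n)^{O(1/\delta)})$ either correctly reports that no feasible vector has norm at most $B$, or returns an $\varepsilon$-feasible $\mathbf x$ with*
$$\|\mathbf x\|\le O\big(n^{\delta}\min\{k,n^{1/3}\}\big)\,B .$$
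*It evaluates each $f_v$ at $O(\log n)$ points.*

Doubling $B$ from a lower bound $0<B_0\le\mathrm{OPT}$ gives the corresponding approximation in $O(1+\log(\mathrm{OPT}/B_0))$ runs. The following standard reductions explain the form of the theorem.

**Theorem 2.** *(a) For every $\varepsilon<1$, cLPI contains node-weighted directed multicut. (b) Finding an $\varepsilon$-feasible vector within any finite factor of $\mathrm{OPT}$ is NP-hard if $d=2$ and $\varepsilon=0$, and also if $d$ is part of the input and $\varepsilon<1/3$.*

*Proof.* For (a), let $f_v$ jump from $0$ to $T$ at the cost of $v$, and let $f_v=0$ on undeletable nodes.

For (b), use a series of two-way choices with constant weights, preceded by a source whose weights jump from zero to the thresholds at impact $1$. For Partition with integers $a_i$, the choices weigh $(a_i,0)$ and $(0,a_i)$, and both thresholds are $(1+\sum a_i)/2$. For 3-SAT, the choices are truth values, each clause has a metric counting its false literals, and all thresholds are $3$. On a no-instance, $\mathrm{OPT}=0$. On a yes-instance, every $\varepsilon$-feasible vector has norm at least $1$. ∎

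### B. General model of the solution

We pass to a deletion problem and solve one linear program. Two oracles round its solution. *Rise Blocking* (RB) rounds a single fractional cut. *Critical Hub Listing* (CHL) decides which fractional cuts to round, and where.

Constants in $O(\cdot)$ may depend on $d,\varepsilon,\delta$. By adding isolated nodes, we assume that $n$ is large in terms of these parameters. We scale all thresholds to $1$.

**Deletion form.** Let $a_i=2^iB/n$ for $0\le i\le\lceil\log_2n\rceil$. Replace each node $v$ by copies $(v,i)$ of cost $2a_i$, and each arc by all arcs between the corresponding copies. Give each source a new node with arcs to its copies, and each sink a new node with arcs from its copies. These new terminals have length $0$ and cost $B$. The terminals and the last copy of each node are *protected*.

This network has $N=O(n\log n)$ nodes. The length $\ell(v,i)$ is $f_v(a_i)$, with each coordinate capped at $1$ and rounded up to a multiple of $N^{-2}$.

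The length $\ell(P)$ of a walk is the sum over all its nodes except the first. A node set $F$ *blocks* $P$ if it contains one of these nodes. A walk is *short* if it joins a pair and all coordinates of its length are at most $1-\varepsilon/2$.

Suppose that $\mathbf x^*$ is feasible and $\|\mathbf x^*\|\le B$. Then $F^*=\{(v,i):a_i<x_v^*\}$ has cost $c(F^*)\le4B$ and contains no protected node. Every walk that joins a pair and is not blocked by $F^*$ has a length coordinate of at least $1$.

Conversely, suppose that $F$ has no protected node and blocks all short walks. Set $x_v=a_i$ for the least $i$ with $(v,i)\notin F$. Then $\mathbf x$ is $\varepsilon$-feasible, and $\|\mathbf x\|\le B+c(F)$. From now on, $V$ is the node set of the deletion network.

**From several metrics to one.** Let $\zeta\le1/4$ be a sufficiently small constant with $1/\zeta$ an integer, and let $\eta=\zeta^4$. For $\lambda\in\Lambda=\{\zeta,2\zeta,\dots,1\}^d$, put $\ell_\lambda=\lambda\cdot\ell$. Let $\mathbb G=\zeta N^{-2}\mathbb Z\cap[0,1]$.

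For a source $s$ and $y\in(\eta\mathbb Z\cap[0,1])^d$, let $V_{s,y}$ consist of the nodes reached from $s$ by a walk of length at most $y$ that $F^*$ does not block. Define:

- $\xi_v\in\{0,1\}$, the indicator of $v\in F^*$;
- $D_\lambda(u,v)\in\mathbb G$, the $\ell_\lambda$-distance from $u$ to $v$ over unblocked walks, capped at $1$;
- $\psi_{s,y,\lambda}(v)=\min_{u\in V_{s,y}}D_\lambda(u,v)$.

Call a walk *small* if $\|\ell(P)\|_1\le\zeta^3$. A *splitting* of a short walk divides it into at most $m_0=2d/\zeta^3+1$ consecutive nontrivial pieces, each small or a single arc. Greedy division gives a splitting, since any two consecutive greedy pieces have total $1$-norm above $\zeta^3$.

**Lemma 1.** *Let a short walk from $s$ have a splitting $P_1,\dots,P_m$, with $P_i$ going from $u_{i-1}$ to $u_i$. Then $\xi_{u_i}=1$ for some $i\ge1$, or some small piece $P_i$ and some $y,\lambda$ satisfy*
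$$\psi_{s,y,\lambda}(u_{i-1})=0,\qquad \psi_{s,y,\lambda}(u_i)\ge\ell_\lambda(P_i)+\eta. \tag{1}$$

*Proof.* Assume that neither holds. We construct $y_0=0,y_1,\dots,y_m$ such that $u_i\in V_{s,y_i}$ and $e_i=y_i-\ell(P_1\cdots P_i)$ satisfies $\|e_i^+\|_2^2\le Ci\zeta^4$. Here $e^+$ is the positive part, and $C$ depends only on $d$. Choose $\zeta$ with $Cm_0\zeta^4<\varepsilon^2/4$. Then every coordinate of every $y_i$ is below $1$, which for $i=m$ contradicts the property of $F^*$.

For step $i$, write $e=e_{i-1}$. If $P_i$ is not small, it is an unblocked arc, and we set $P'=P_i$. Otherwise choose $\lambda\in\Lambda$ with all coordinates of $\lambda-e^+$ in $[\zeta,2\zeta]$. Since (1) fails, there is an unblocked walk $P'$ from $V_{s,y_{i-1}}$ to $u_i$ with
$$\ell_\lambda(P')<\ell_\lambda(P_i)+\eta\le2\zeta^3 .$$
Hence $\|\ell(P')\|_1\le2\zeta^2$, and
$$e^+\cdot(\ell(P')-\ell(P_i))\le\eta+2\zeta\|\ell(P_i)\|_1\le3\zeta^4 .$$

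Let $y_i$ be $y_{i-1}+\ell(P')$ rounded up to multiples of $\eta$. In both cases $g=e_i-e$ has $\|g\|_2=O_d(\zeta^2)$ and $e^+\cdot g\le O_d(\zeta^4)$. Thus
$$\|e_i^+\|_2^2\le\|e^++g\|_2^2\le\|e^+\|_2^2+C\zeta^4 .\qquad∎$$

**The relaxation.** Now regard $\xi,D,\psi$ as variables over their finite domains, with the following constraints.

- **(L1)** $\xi_v=0$ for protected $v$.
- **(L2)** $D_\lambda(u,u)=0$, $D_\lambda$ obeys the directed triangle inequality, and $D_\lambda(u,v)\le\ell_\lambda(v)+\xi_v$ for every arc $uv$.
- **(L3)** $\psi_{s,y,\lambda}(v)\le\psi_{s,y,\lambda}(u)+D_\lambda(u,v)$ for all $u,v$.
- **(L4)** The conclusion of Lemma 1 holds for every splitting of every short walk.

A constraint (L4) has $O(1)$ variables and depends only on the nodes $u_i$ and the vectors $\ell(P_i)$. So there are polynomially many, and dynamic programming over length vectors lists them.

A *pseudo-distribution of degree $R$* assigns a distribution to every set of at most $R$ variables. These distributions agree on intersections, and each satisfies the constraints within its set with probability one. Put
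$$p_v=\mathbb E\,\xi_v,\qquad X(Y)=\sum_{v\in Y}c_vp_v,\qquad X=X(V).$$
Minimizing $X$ is a linear program of size $N^{O(R)}$. We use $R=(\log N)^{O(1/\delta)}$. If no solution has $X\le4B$, we report that the budget is insufficient.

We use two operations on pseudo-distributions.

- *Conditioning* on one variable lowers the degree by one and preserves all marginals in expectation.
- *Repetition* takes $J$ independent copies. It replaces each $\xi_v$ by the maximum of its copies, and each other variable by a function of the sum or maximum of its copies. This preserves the degree and multiplies $p_v$ by at most $J$. The new tables are computed one copy at a time, in $(NJ)^{O(R)}$ operations.

Both operations preserve $p_v=0$. We only delete nodes with a positive current value of $p_v$, so protected nodes are never deleted.

## IV. Rise Blocking Oracle

In this section and the next, fix $\lambda$ and write $\ell$ for $\ell_\lambda$.

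A *state* is a pair $(v,\tau)\in V\times\mathbb G$. There are at most $N^4$ states. Each arc $uv$ gives arcs $(u,\tau)\to(v,\tau+\ell(v))$. A walk of states is blocked if its projection to $V$ is blocked.

A *cut system* on a set $U$ of states is a pseudo-distribution on bits $\beta_a$ ($a\in U$) and $\xi_v$ such that:

- $\beta_{a'}\le\beta_a+\xi_v$ for every arc $a\to a'$ in $U$, where $a'$ is a state of $v$;
- $\beta_{(v,\tau)}$ is non-increasing in $\tau$.

Let $X(U)$ be the sum of $c_vp_v$ over nodes with a state in $U$. Each node is counted once, however many states it has. Put
$$\mu(a)=\mathbb E\beta_a,\qquad \nu^+(a,a')=\Pr[\beta_a=0,\beta_{a'}=1],\qquad \nu(a,a')=\Pr[\beta_a\ne\beta_{a'}].$$
The *rise* of a walk from $a$ to $a'$ is $\mu(a')-\mu(a)$, which is at most $\nu^+(a,a')$. Both $\nu^+$ and $\nu$ obey the triangle inequality, an arc into a state of $v$ has $\nu^+\le p_v$, and
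$$\nu(a,a')=2\nu^+(a,a')-(\mu(a')-\mu(a)). \tag{2}$$
If $X(U)=0$, then $\nu^+$ vanishes along every walk and nothing needs to be blocked. We ignore this case.

*Splitting at a state $z$* gives two cut systems, with bits $\beta_a\mathbf 1[\beta_z=i]$ for $i=0,1$. Their degree is lower by one, and their means are
$$\mu_0(a)=\nu^+(z,a),\qquad \mu_1(a)=\mu(z)-\nu^+(a,z). \tag{3}$$
Thus $\mu=\mu_0+\mu_1$ and $\nu(z,\cdot)=\mu(z)+\mu_0-\mu_1$.

For $0<\theta\le1$, group the states of each node into *$\theta$-cells* according to $\lfloor\mu/\theta\rfloor$. By monotonicity in $\tau$, a cell has $\nu$-diameter at most $\theta$. Choose a representative in each cell, and let $\bar\nu(a,a')$ be the $\nu$-distance between the representatives of $a$ and $a'$. Then $|\bar\nu-\nu|\le2\theta$, and the $\bar\nu$-balls $\mathcal B(z,r)$ are unions of cells. Give each cell of $v$ the weight $w=c_vp_v+X(U)/|U|$. For a nonempty union $C$ of cells,
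$$X(C)\le w(C),\qquad X(U)/N^4\le w(C)\le3X(U)/\theta. \tag{4}$$

### A. Conditioning and clustering

RB sharpens the cut and then conditions until the undecided states fall into small clusters. It recurses on those clusters. Each round loses a polylogarithmic factor in cost and gains a much larger one in size.

Let $\theta=1/(C_0\log N)$ for a large absolute constant $C_0$, and let $g=\lceil(\log N)^{25/\delta}\rceil$. A state $z$ is *crowded* if $\mu(z)\in[1/4,3/4]$ and more than $|U|/g$ states are within $\nu$-distance $1/16$ of it.

**Algorithm 1 (RB).** If $|U|\le1$, return $\emptyset$. Otherwise run the following steps for each multiple $\kappa\in[0,1]$ of $\theta/3$, each time starting from the input system. Return all deleted nodes.

1. Call a state *low* if $\mu\le\kappa-\theta/3$ and *high* if $\mu\ge\kappa+\theta/3$. Repeat the system $J=O(\theta^{-2}\log N)$ times. The new $\beta_a$ is $1$ when the average of its copies exceeds $\kappa$.
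2. Condition on at most $12g$ bits so that no state is crowded, low states have $\mu\le1/4$, high states have $\mu\ge3/4$, and $X(U)$ grows by a factor of at most $4$.
3. Delete the nodes that have a state in $U$ and $p_v>\theta$. Let $U'$ be the union of the $\theta$-cells containing a state with $\mu\in[\frac12-\theta,\frac12+3\theta]$.
4. While $U'\neq\emptyset$, pick $z\in U'$ and the least multiple $r\ge0$ of $20\theta$ such that $C_z=U'\cap\mathcal B(z,r+20\theta)$ has weight at most $2w(U'\cap\mathcal B(z,r))$. Remove $\mathcal B(z,r)$ from $U'$.
5. For each $C_z$, split at $z$ and run RB on both systems restricted to $C_z$.

**Lemma 2.** *Given a cut system of sufficiently large degree $(\log N)^{O(1/\delta)}$, RB blocks every walk in $U$ of rise at least $\theta$, at cost at most $N^\delta X(U)$. It runs in time $\exp((\log N)^{O(1/\delta)})$.*

*Proof. Step 2 is possible.* By Hoeffding's inequality, we can choose $J$ so that after Step 1
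$$\sum_{a\text{ low}}\mu(a)+\sum_{a\text{ high}}(1-\mu(a))\le1/20 .$$
While some $z$ is crowded, condition on a random value of $\beta_z$, for at most $12g$ steps.

If $\nu(z,a)\le1/16$, then $\beta_a$ has variance at least $39/256$ and expected conditional variance at most $1/16$. No variance increases in expectation. So each step lowers the expected sum of variances by at least $|U|/(12g)$. This sum starts at no more than $|U|/4$, so the expected number of steps is at most $3g$.

By Markov's inequality, we use all $12g$ steps with probability at most $1/4$. The cost condition fails with probability at most $1/4$, and the displayed sum exceeds $1/4$ with probability at most $1/5$. Some outcome therefore meets all conditions, and we find it by enumerating the decision tree.

*Cost.* By (4), a ball in Step 4 doubles in weight $O(\log N)$ times. For large $C_0$, the set $C_z$ is therefore within $\nu$-distance $1/16$ of $z$. Since $z$ is not crowded, $|C_z|\le|U|/g$. Also $\sum_zX(C_z)\le2w(U)\le6X(U)/\theta$ in the conditioned system.

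Let $\Gamma_h$ be the worst cost ratio for $|U|\le g^h$. Then $\Gamma_0=0$ and
$$\Gamma_h\le O(1/\theta)\cdot4J\cdot\frac{1+12\Gamma_{h-1}}{\theta}=O(\log^5N)(1+\Gamma_{h-1}).$$
The depth is at most $h=\lceil\log_gN^4\rceil$, so the ratio is at most $N^{4\delta/5+o(1)}$. Degree $(12g+1)h+3$ suffices. There are $N^{O(\log N)}$ calls, and bit lengths grow by at most a polynomial factor in total.

*Correctness.* We use induction on $|U|$. Suppose that a walk of rise at least $\theta$ is unblocked. For some $\kappa$ it goes from a low state to a high state. Consider the corresponding system after Step 2. Every arc of the walk has $\nu^+\le\theta$.

Let $P'$ end at the first state with $\mu\ge\frac12+2\theta$ and start at the last earlier state with $\mu\le\frac12$. On $P'$ we have $\mu\in[\frac12-\theta,\frac12+3\theta]$. By (2), each arc of $P'$ has $\bar\nu\le8\theta$.

Take the first $z$ whose removed ball meets $P'$. Just before this removal, $P'\subseteq U'$. If $P'\subseteq C_z$, then $\mu_0$ or $\mu_1$ rises by at least $\theta$ along $P'$.

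Otherwise, a subwalk of $P'$ inside $C_z$ has one end in $\mathcal B(z,r)$ and the other outside $\mathcal B(z,r+12\theta)$. Along it, $\mu_0-\mu_1$ changes by at least $8\theta$ in absolute value, while $\mu_0+\mu_1$ falls by at most $4\theta$. Again one of $\mu_0,\mu_1$ rises by at least $\theta$.

In both cases a recursive call blocks the walk, a contradiction. ∎

### B. Two extensions

The first extension handles walks whose ends are often separated, even if $\mu$ falls along them. This is the situation that (1) produces.

**Lemma 3.** *For each constant $\gamma\in(0,1]$, one can block all walks in $U$ whose ends $a,a'$ satisfy $\nu^+(a,a')\ge\gamma$, at cost $O(N^{2\delta})X(U)$, using polynomially many calls to RB.*

*Proof.* Let $m=\lceil5/\delta\rceil$, $\gamma_0=\gamma$, $\gamma_j=\gamma_{j-1}^2/1000$ and $r_j=\gamma_j/16$. These are constants, so $\theta\le r_m$ for large $N$. Delete the nodes with a state in $U$ and $p_v>\gamma_m$, and run RB.

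Next, use $(r_m/10)$-cells. Call $z$ *$j$-slow* if
$$w(\mathcal B(z,r_{j-1}))\le N^\delta w(\mathcal B(z,r_j)).$$
By (4), each state is $j$-slow for some $1\le j\le m$. For every $j$, choose a maximal set of $j$-slow states with disjoint balls $\mathcal B(z,r_j)$. For each chosen $z$, split at $z$ and run RB on both systems restricted to $\mathcal B(z,r_{j-1})$. Disjointness and (4) give the cost bound.

Suppose that a walk $P_0$ as in the statement is unblocked. We construct subwalks $P_0\supseteq P_1\supseteq\dots\supseteq P_m$. For $j\ge1$, the ends of $P_j$ will have $\nu^+\ge\gamma_j$, and its $\nu$-diameter will be at most $r_{j-1}/2$.

Divide $P_{j-1}$ greedily, ending a piece as soon as $\nu^+$ from its first state reaches $\gamma_j$. This value stays below $2\gamma_j$, so there are at least $\gamma_{j-1}/(4\gamma_j)$ complete pieces. Along one of them, $P_j$, the mean $\mu$ falls by at most $4\gamma_j/\gamma_{j-1}$. No suffix of $P_j$ has rise $\theta$ or more. By (2), all its states are within $\nu$-distance $9\gamma_j/\gamma_{j-1}\le r_{j-1}/4$ of its first state.

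Take $a^*\in P_m$ and a $j$ for which it is $j$-slow. Some chosen $z$ has $\bar\nu(z,a^*)\le2r_j$. Hence $\nu(z,a^*)\le3r_j$ and $P_j\subseteq\mathcal B(z,r_{j-1})$.

If $P_j$ goes from $a$ to $a'$, then $\nu^+(a^*,a')\ge8r_j$ or $\nu^+(a,a^*)\ge8r_j$. By (3), either $\mu_0$ rises by at least $2r_j$ from $a^*$ to $a'$, or $\mu_1$ does so from $a$ to $a^*$. So $P_0$ is blocked, a contradiction. ∎

The second extension treats a whole sequence of sources at nearly the price of one. A *distance system* is a pseudo-distribution on $D$ and $\xi$ satisfying (L2). Put $\Delta=\mathbb ED$. A sequence of distinct nodes $H=(h_1,h_2,\dots)$ is a *$\rho$-hub* if $\Delta(h_i,h_j)\le\rho$ for all $i\le j$.

**Lemma 4.** *Let $1/N\le\rho\le1$, $1\le K\le N$ and $Y\subseteq V$, and let $H$ be a $\rho$-hub. A procedure $\mathrm{Block}(H,Y,\rho)$ makes polynomially many calls to RB and has cost $O(K^2N^\delta\log N)\,X(Y)/\rho$. It blocks every walk $P$ in $Y$, from $u$ to $v$, such that $\ell(P)\le\min\{1,K\rho\}$ and, for some $h\in H$,*
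$$\Delta(h,u)\le\rho,\qquad\Delta(h,v)-\ell(P)\ge6\rho .$$

*Proof.* Let $U=Y\times(\mathbb G\cap[0,K\rho])$ and $\Phi_h(v,\tau)=\Delta(h,v)-\tau$. Lift $P$ to $U$, starting at $(u,0)$. It goes from $\Phi_h\le\rho$ to $\Phi_h\ge6\rho$.

First fix $h$, a set $U'\subseteq U$ and $\kappa\in\{2\rho,4\rho\}$. We show how to block all walks in $U'$ from $\Phi_h\le\kappa$ to $\Phi_h\ge\kappa+\rho$. Let $\bar D$ be the average of $J$ copies of $D$. The bits
$$\beta_{(v,\tau)}=\mathbf 1[\bar D(h,v)-\tau>\kappa+\rho/2]$$
form a cut system. Suppose that $e=|\Phi_h(v,\tau)-\kappa-\rho/2|\ge\rho/2$. The variance of $\bar D(h,v)$ is at most
$$\Delta(h,v)/J\le(e+(K+5)\rho)/J .$$
For a suitable $J=O(K/\rho)$, Chebyshev's inequality shows that the bit agrees with $\mathbf 1[\Phi_h(v,\tau)>\kappa+\rho/2]$ with probability at least $3/4$. The walks in question thus have rise at least $1/2$, and RB blocks them at cost $O(KN^\delta/\rho)X(U')$.

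Now recurse on an interval of $H$ and a set $U'$, starting with all of $H$ and $U$. Apply the construction to the middle element $h_m$, for both values of $\kappa$. Recurse on the elements before $h_m$ with $U'\cap\{\Phi_{h_m}>4\rho\}$, and on those after it with $U'\cap\{\Phi_{h_m}<3\rho\}$.

For $i\le j$ we have $\Phi_{h_i}\le\Phi_{h_j}+\rho$. Consider an unblocked lifted walk in $U'$ whose witness $h_i$ is in the current interval.

- If $i\le m$, it ends with $\Phi_{h_m}\ge5\rho$, so $\Phi_{h_m}>4\rho$ throughout.
- If $i\ge m$, it starts with $\Phi_{h_m}\le2\rho$, so $\Phi_{h_m}<3\rho$ throughout.

Thus $i\ne m$, and the walk passes to the call containing its witness. This cannot continue forever.

Two states of one node in different calls of the same depth differ in $\tau$ by more than $\rho$. Each node therefore occurs in at most $K+1$ calls at each of the $O(\log N)$ depths. ∎

## V. Critical Hub Listing Oracle

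Fix a distance system of sufficiently large degree. The *excess* of a walk $P$ from $u$ to $v$ is
$$\operatorname{ex}(P)=\Delta(u,v)-\ell(P).$$
Excess is subadditive under concatenation, and an arc into $v$ has excess at most $p_v$. Given a constant $\eta_0\in(0,1]$, CHL blocks all walks of excess at least $\eta_0$. We may assume that $X>0$, since otherwise there are none.

Set
$$L=\lceil8/\delta\rceil,\quad q=\lceil N^{1/(3L)}\rceil,\quad \alpha=q^L=\Theta(N^{1/3}),\quad \rho_j=q^{-j},\quad e_j=\eta_0(32q)^{-j}.$$
All calls to Block use $K=q^7$. The symbol $\lesssim$ hides a factor $O(N^{C\delta})$ with $C$ an absolute constant. In particular, it absorbs powers of $q$ with absolute exponents.

CHL first deletes all nodes with $p_v>e_L$, at cost $O(\alpha X)$.

### A. Skeletons

**Lemma 5.** *Let $P$ be an unblocked simple path with $\operatorname{ex}(P)\ge\eta_0$. One can compute a complete $q$-ary tree of depth $L$ of subpaths, called segments, with root $P$. The children of a segment are disjoint subpaths of it, ordered along $P$, and the following hold.*

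- **(S1)** *A segment at level $j\ge1$ has length at most $\rho_j/2$. If $u$ precedes $v$ in it, then $\Delta(u,v)\le\rho_j/2$.*
- **(S2)** *If $u$ precedes $v$ and they lie in different children of a level-$j$ segment, then $\operatorname{ex}(P[u,v])\ge\rho_{j+2}$.*

*Proof.* We maintain that a level-$j$ segment $A$ has $\operatorname{ex}(A)\ge e_j$ and $\ell(A)\le(4q)^{-j}$. This holds at the root because $\Delta\le1$.

Let $e=e_{j+1}$, and let $\phi(v)$ be the excess of the prefix of $A$ ending at $v$. Then $\phi(v)-\phi(u)\le\operatorname{ex}(P[u,v])$, so $\phi$ increases by at most $e$ per arc.

For $0\le i<8q$, take the subpath that ends at the first node with $\phi\ge(4i+1)e$ and starts at the last earlier node with $\phi\le4ie$. It has excess at least $e$, and on it
$$(4i-1)e<\phi<(4i+2)e .$$
These subpaths are disjoint and ordered. They satisfy (S2), because $e\ge\rho_{j+2}$ for large $N$.

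Keep $q$ of them of length at most $\ell(A)/(4q)$, and shrink each to a minimal subpath of excess at least $e$. All subpaths of such a child have excess at most $2e$. Its forward distances are thus at most $\rho_{j+1}/4+2e\le\rho_{j+1}/2$. ∎

Define the *regions*
$$Y_j(u,v)=\{z:\Delta(u,z)\le\rho_j,\ \Delta(z,v)\le\rho_j\}.$$
For a segment $A$ at level $j\ge1$ with first node $A^-$ and last node $A^+$, let $Y(A)=Y_j(A^-,A^+)\supseteq A$. We use two facts.

**(F1)** Let $A$ be at level $j\ge1$, and let $u,v\in A$. If $\Delta(u,z)\le\rho_j/2$ and $\Delta(z,v)\le\rho_j/2$, then $z\in Y(A)$. This follows from (S1).

**(F2)** Let a level-$i$ segment $A$ and a later node $v$ lie in different children of a level-$j$ segment. Let $\max\{\rho_i,\rho_{j+7}\}\le\rho\le\rho_{j+3}$. If a $\rho$-hub $H$ meets $Y(A)$ and $P[A^+,v]\subseteq Y$, then $\mathrm{Block}(H,Y,\rho)$ blocks $P$.

To see this, take $h\in H\cap Y(A)$. Then $\Delta(h,A^+)\le\rho$ and $\ell(P[A^+,v])\le\rho_j\le K\rho$. Moreover,
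$$\Delta(h,v)-\ell(P[A^+,v])\ge\operatorname{ex}(P[A^-,v])-\rho\ge\rho_{j+2}-\rho\ge6\rho ,$$
so Lemma 4 applies.

### B. Chain construction

A heavy region is easy to hit with a hub, and a light region is cheap to block. CHL packs disjoint hubs, called chains, and balances these two options.

Let $\omega(v)=1/N+c_vp_v/X$, so that $\omega(V)=2$. A set is *$j$-thick* if its $\omega$-weight is at least $\rho_j^2/\alpha$, and *$j$-thin* otherwise. A level-$j$ segment $A$ is thick if $Y(A)$ is $j$-thick, and thin otherwise. Since $\alpha^3\ge N$, all level-$L$ segments are thick.

We use the greedy hitting-set bound: if weights of total $W$ give each of at most $N^2$ sets weight at least $1$, a hitting set of size $O(W\log N)$ can be computed. This gives the following sets.

- For $3\le i\le L$, a set $W_i$ that hits every $i$-thick region $Y_i(u,v)$, with $|W_i|\lesssim\alpha q^{2i}$.
- For $7\le j\le L-5$, a set $Z_j$ that hits every region $Y_{j+4}(u,v)$ with at least $q^{L-j-4}$ nodes, with $|Z_j|\lesssim\alpha^2q^j$.

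Let $b=\lfloor q/(4L)\rfloor$ and $m_i=\max\{0,i-11\}$. Strings are ordered lexicographically. Two distinct strings *split at level $j$* if their longest common prefix has length $j-7$.

**Definition 2.** An *$i$-chain* is a family $(z_\sigma)_{\sigma\in[b]^{m_i}}$ of nodes of $W_i$ such that, whenever $\sigma<\sigma'$ split at level $j$,
$$\rho_{j+3}<\Delta(z_\sigma,z_{\sigma'})\le\rho_j<\Delta(z_{\sigma'},z_\sigma). \tag{5}$$
For $j\ge7$, a *level-$j$ block* of the chain consists of the points whose indices have a given prefix of length $\min\{j-7,m_i\}$.

The points of a chain are distinct, and its split levels lie in $[7,i-5]$. A level-$j$ block is a $\rho_j$-hub.

**Algorithm 2 (CHL).** For each $3\le i\le L$, maintain a family $\mathcal Q_i$ of pairwise disjoint $i$-chains, initially empty. In each round, compute $F$ afresh as the union of $\{v:p_v>e_L\}$ and the outputs of the following calls.

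1. *Cyclic calls.* For each $j$ and each $z\in Z_j$ such that $Y=Y_{j-1}(z,z)$ is $(j-2)$-thin, call $\mathrm{Block}((z),Y,\rho_{j+4})$.
2. *Local calls.* Take each chain in $\mathcal Q_i$, each of its blocks at a level $7\le j\le i-5$, and each two child blocks $M'<M''$ of that block. Let $z'$ be the first point of $M'$ and $z''$ the last point of $M''$. If $Y=Y_{j-3}(z',z'')$ is $(j-4)$-thin, call $\mathrm{Block}(H,Y,\rho_{j+5})$ for every level-$(j+5)$ block $H\subseteq M'$.
3. *Global calls.* For each $i$, greedily select chains of $\mathcal Q_i$ so that every region $Y_3(u,v)$ that meets at least $(b/3)^{m_i}$ chains of $\mathcal Q_i$ meets a selected one. Call $\mathrm{Block}(Q,V,\rho_3)$ for each selected $Q$.

If $F$ blocks all walks of excess at least $\eta_0$, return $F$. Otherwise add a chain using Lemma 7 and start a new round.

The stopping test is an all-pairs shortest-path computation. When it fails, it supplies an unblocked simple path of excess at least $\eta_0$.

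**Lemma 6.** *In every round, $c(F)\lesssim\alpha X$.*

*Proof.* We have $X(Y)\le\omega(Y)X$. By Lemma 4, a cyclic or local call with parameter $j$ costs
$$\lesssim(\rho_j^2/\alpha)\,X/\rho_j=X/(\alpha q^j).$$
For each $j$ there are $\lesssim\alpha^2q^j$ cyclic calls.

Since $b^{m_i}=\Omega(q^{i-11})$, disjointness gives
$$|\mathcal Q_i|\le|W_i|/b^{m_i}\lesssim\alpha q^i\le\alpha^2 .$$
Each chain makes $\lesssim q^j$ local calls with parameter $j$. The cyclic and local calls thus cost $\lesssim\alpha X$ in total.

For each $i$ there are $O(|\mathcal Q_i|(3/b)^{m_i}\log N)\lesssim\alpha$ global calls, and each costs $\lesssim X$. ∎

**Lemma 7.** *From a simple path $P$ of excess at least $\eta_0$ that $F$ does not block, one can compute an index $i$ and an $i$-chain disjoint from all chains of $\mathcal Q_i$.*

*Proof.* We use a pigeonhole fact. If the leaves of a complete tree of branching at least $Ct$ have $C$ colors, there is a complete $t$-ary subtree of the same depth whose leaves have one color. To see this, color each internal node, bottom up, with the most frequent color of its children.

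Build the skeleton of $P$. Below its first level-7 segment, keep only the odd-numbered children at every level. Color a leaf with the least $i\ge3$ for which its level-$i$ ancestor, possibly itself, is thick. There is a $2b$-ary subtree whose leaves have a single color $i$.

Write $m=m_i$, and index the level-$(7+m)$ segments of this subtree by $\sigma\in[2b]^m$. For each $\sigma$, choose a leaf of the subtree below that segment, and let $A_\sigma$ be the leaf's level-$i$ ancestor. Choose $z_\sigma\in W_i\cap Y(A_\sigma)$. All ancestors of $A_\sigma$ at levels $3,\dots,i-1$ are thin.

*Claim 1: the family $(z_\sigma)$ satisfies (5).*

Let $\sigma<\sigma'$ split at level $j$, so $7\le j\le i-5$. Then $A_\sigma$ and $A_{\sigma'}$ lie in different children of a level-$j$ segment $A$. Properties (S1) and (S2) give
$$\rho_{j+2}-2\rho_i\le\Delta(z_\sigma,z_{\sigma'})\le\rho_j/2+2\rho_i .$$
This proves the first two inequalities of (5).

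Suppose that $\Delta(z_{\sigma'},z_\sigma)\le\rho_j$. Since we kept only odd-numbered children, some child $C$ of $A$ lies strictly between $A_\sigma$ and $A_{\sigma'}$. For $u,v\in C$ in either order, the sequence $u,A_{\sigma'}^-,z_{\sigma'},z_\sigma,A_\sigma^+,v$ shows that $\Delta(u,v)\le3\rho_j$.

Let $C'$ be the first level-$(j+4)$ descendant of $C$. It has at least $q^{L-j-4}$ nodes, so there is a $z\in Z_j\cap Y(C')$. All distances between $z$ and nodes of $C$, in both directions, are at most $4\rho_j$. Hence $C\subseteq Y_{j-1}(z,z)$.

By (F1), $Y_{j-1}(z,z)$ lies in the region of the level-$(j-2)$ ancestor of $A$, which is thin. So the cyclic call for $z$ was made. By (F2), applied to $C'$ and a node in the second child of $C$, that call blocks $P$. This contradiction proves the claim.

*Claim 2: a chain $Q\in\mathcal Q_i$ contains at most $3^m$ of the points $z_\sigma$.*

Otherwise, some level-$j$ block of $Q$ has four child blocks that contain such points. Choose one from each, and call them $z_1,z_2,z_3,z_4$ in the order of $Q$.

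Both $Q$ and $(z_\sigma)$ satisfy (5). In either family, the forward distance of a pair is smaller than its backward distance. So the four points have the same order in both families. Comparing forward distances shows that their pairwise split levels in $(z_\sigma)$ lie in $[j-2,j+2]$. Their segments $A_1,\dots,A_4$ thus occur in this order within one level-$(j-2)$ segment.

Let $z'$ be the first point of the child block containing $z_2$, and let $z''$ be the last point of the child block containing $z_3$. Then
$$\Delta(z_1,z'),\ \Delta(z',z_2),\ \Delta(z_3,z''),\ \Delta(z'',z_4)\ \le\ \rho_j .$$
Put $Y=Y_{j-3}(z',z'')$. For $v\in P[A_2^+,A_3^-]$, both $\Delta(z',v)$ and $\Delta(v,z'')$ are at most
$$\rho_j+\rho_i+\rho_{j-2}/2\le\rho_{j-3}.$$
Hence $P[A_2^+,A_3^-]\subseteq Y$.

For $v\in Y$, both $\Delta(A_1^-,v)$ and $\Delta(v,A_4^+)$ are at most
$$\rho_i+\rho_j+\rho_{j-3}\le\rho_{j-4}/2 .$$
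By (F1), $Y$ lies in the region of the common level-$(j-4)$ ancestor of the four segments, which is thin.

The local call with this $Y$ and the level-$(j+5)$ block containing $z_2$ was therefore made. The split level $j'$ of $z_2,z_3$ in $(z_\sigma)$ satisfies $j'+3\le j+5\le j'+7$, and $j+5\le i$. By (F2), the call blocks $P$. This contradiction proves the claim.

To finish, color $\sigma$ according to whether $z_\sigma$ belongs to a chain of $\mathcal Q_i$. Take a $b$-ary subtree of one color, and suppose that all its $b^m$ points belong to chains. By Claim 2, they meet at least $(b/3)^m$ chains.

Let $A^*$ be the first level-3 segment. All these points lie in $Y(A^*)$: this is immediate if $i=3$, and it follows from (F1) otherwise. So a chain selected for a global call meets $Y(A^*)$. By (F2), with $j=0$ and a node in the second child of the root, this call blocks $P$, a contradiction.

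Hence none of the $b^m$ points belongs to a chain of $\mathcal Q_i$. By Claim 1, they form the required chain. ∎

**Theorem 3.** *Given a distance system of sufficiently large degree $(\log N)^{O(1/\delta)}$ and a constant $\eta_0\in(0,1]$, CHL blocks all walks of excess at least $\eta_0$, at cost $\lesssim N^{1/3}X$. It runs in time $\exp((\log N)^{O(1/\delta)})$.*

*Proof.* Each family $\mathcal Q_i$ has at most $N$ chains. By Lemma 7, there are at most $LN+1$ rounds, and each makes polynomially many calls to RB. Lemma 6 bounds the cost of the last round, whose set is the one returned. ∎

## VI. Performance Analysis

*Proof of Theorem 1.* Solve the relaxation of Section III-B. Unless the budget is reported insufficient, we have $X\le4B$.

Each constraint (L4) is a disjunction of at most $1/\gamma$ events, for a constant $\gamma>0$. One of these events has probability at least $\gamma$. Delete all nodes with $p_v\ge\gamma$, at cost $O(X)$. Every short walk that remains unblocked then has a small piece $P_i$ for which (1) holds with probability at least $\gamma$, for some $y$ and $\lambda$. We block all such pieces in either of two ways.

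*Few pairs.* For each of the $O(k)$ triples $(s,y,\lambda)$, the bits $\mathbf 1[\psi_{s,y,\lambda}(v)>\tau]$ form a cut system, by (L2) and (L3). Lift $P_i$ starting from $(u_{i-1},0)$. By (1), its ends have $\nu^+\ge\gamma$. Applying Lemma 3 to every triple costs $O(kN^{2\delta})X$.

*Many pairs.* By (L3), event (1) implies
$$D_\lambda(u_{i-1},u_i)\ge\ell_\lambda(P_i)+\eta .$$
Choose a constant $J$ with $(1-\gamma)^J\le\eta/2$, and replace $D_\lambda$ and $\xi$ by the maxima of $J$ independent copies. Maxima preserve (L2), so the result is a distance system. Since $\ell_\lambda(P_i)+\eta\le1$, it satisfies
$$\Delta(u_{i-1},u_i)\ge(1-\eta/2)(\ell_\lambda(P_i)+\eta)\ge\ell_\lambda(P_i)+\eta/2 .$$
Apply Theorem 3 with $\eta_0=\eta/2$ for each of the $O(1)$ vectors $\lambda$. The total cost is $\lesssim N^{1/3}X$.

Either way, we obtain a set that blocks all short walks and has no protected node. Convert the cheaper one to an $\varepsilon$-feasible impact vector as in Section III-B. Since $N=O(n\log n)$, running the construction with $\delta$ divided by a sufficiently large absolute constant gives the stated bounds. ∎

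## VII. Conclusion

With any fixed slack and any fixed number of metrics, cLPI has ratio $O(n^\delta\min\{k,n^{1/3}\})$ in quasi-polynomial time. By Theorem 2, a smaller exponent would carry over to directed multicut within the same running time. The result is theoretical: the constants are large, and we report no experiments.

We have not obtained this guarantee in polynomial time; the large degree of the relaxation is needed only for Lemma 2. We also leave open whether the exponent $1/3$ holds without slack for a single metric. Our model does not cover impact variables shared among several nodes, which [1] also proposes.
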